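\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\def\cA{{\cal A}}\def\cB{{\cal B}}\def\cD{{\cal D}}\def\cE{{\cal E}}\def\cF{{\cal F}}
\def\cO{{\cal O}}\def\cQ{{\cal Q}}\def\cS{{\cal S}}\def\cU{{\cal U}}\def\cV{{\cal V}}
\def\mP{{\mathbb P}}\def\mR{{\mathbb R}}\def\mS{{\mathbb S}}\def\mT{{\mathbb T}}\def\mZ{{\mathbb Z}}
\def\ve{\varepsilon}\def\be{{\mathbf e}}\def\<{\langle}\def\>{\rangle}
\DeclareMathOperator\Id{Id}
\DeclareMathOperator\diver{div}
\DeclareMathOperator\curl{curl}
\DeclareMathOperator\tr{tr}
\DeclareMathOperator\adj{adj}
\DeclareMathOperator\Op{Op}
\DeclareMathOperator\Leb{Leb}
\DeclareMathOperator\SDiff{SDiff}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

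\title{Stable splitting of fluid particles,\\ along minimal geodesics with smooth endpoints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the multi-valued solutions of Euler's equations, which arise from Brenier's least action principle, can be forced by smooth boundary data, and that this phenomenon is stable. On the torus of any dimension $d\geq 2$, we construct an open set of smooth volume preserving diffeomorphisms for which the minimizing generalized flow is unique and splits every particle in two. None of these maps is joined to the identity by a shortest path of measure preserving maps, however irregular. In a three dimensional spheroid, we also exhibit a linear map, isotopic to the identity, whose unique minimizing flow has dimension four.
\end{abstract}

\section{Introduction}

Let $X$ be a convex body of $\mR^d$, or the flat torus $\mT^d=\mR^d/\mZ^d$, with its normalized Lebesgue measure $\Leb$. The velocity and the pressure of an ideal fluid filling $X$ obey
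\begin{align}
\label{eq:Euler}
\partial_t v+v\cdot\nabla v&=-\nabla p, & \diver v&=0 .
\end{align}
Arnold \cite{Arn66} identified \eqref{eq:Euler} as the equation of $L^2$ geodesics in the group $\SDiff$ of smooth volume preserving diffeomorphisms. Given $h\in\SDiff$, one may thus try to produce a fluid motion as a shortest path from the identity to $h$. Following M\'erigot and Mirebeau \cite{MM16}, we pose this problem in the set $\mS$ of all measure preserving maps of $X$:
\begin{equation}
\label{eq:Classical}
\text{minimize}\quad \frac12\int_0^1\|\dot s(t)\|_{L^2}^2\,dt
\quad\text{over } s\in H^1([0,1],\mS),\text{ with } s(0)=\Id,\ s(1)=h.
\end{equation}
Brenier \cite{Bre89} relaxed \eqref{eq:Classical} into a linear program. Its unknown, a \emph{generalized flow}, is a probability $\mu$ on $\Omega:=C^0([0,1],X)$. With $\cA(\omega):=\frac12\int_0^1|\dot\omega|^2$ and $e_t(\omega):=\omega(t)$, it reads
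\begin{equation}
\label{eq:Relaxed}
\text{minimize}\quad\int_\Omega\cA\,d\mu,\qquad\text{subject to}\quad
\begin{cases}
(e_0,e_1)\#\mu=(\Id,h)\#\Leb,\\
e_t\#\mu=\Leb\ \text{ for all } t\in[0,1].
\end{cases}
\end{equation}
The paths of \eqref{eq:Classical} correspond to the \emph{deterministic} flows, in which $\omega$ is a function of $\omega(0)$. In all other flows some particles split. Optimality is certified by the pressure, through the action
\begin{equation*}
\cA_p(\omega):=\cA(\omega)-\int_0^1p(t,\omega(t))\,dt .
\end{equation*}
Indeed $\int(\cA-\cA_p)\,d\mu$ is the same for all admissible $\mu$. If one admissible flow is carried by paths which minimize $\cA_p$ between their endpoints, then the solutions of \eqref{eq:Relaxed} are exactly the admissible flows with this property \cite{Bre89}.

Is splitting needed when $h$ is smooth? It is not when $h$ is close to the identity in a strong norm \cite{EM70,Bre89}. Further away, the computations of \cite{MM16}, see also \cite{BCN19}, display multi-valued flows, whose dimension as measures on paths exceeds $d$. The rigorous examples that we know of fall short of this picture. The flip of an interval forces splitting \cite{Bre89,BFS09}, but it reverses orientation. The half-turn of a disk has many non-deterministic minimizers \cite{Bre89,BFS09,Gwo26}, but also two classical ones. Shnirelman's diffeomorphisms of the cube \cite{Shn87,Shn94} are not reached by a shortest path in $\SDiff$, but this does not exclude an irregular solution of \eqref{eq:Classical}. In addition, all these examples rest on an exact symmetry or product structure, which a perturbation of $h$ destroys.

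\subsection{Main results}

Our first result shows that splitting occurs on an open set of boundary data.

\begin{theorem}[Stable splitting]
\label{th:Stable}
Let $X=\mT^d$, $d\geq2$. There is a non-empty set $\cO\subset\SDiff$, open for the $C^{d+20}$ topology and made of maps isotopic to the identity, such that for every $h\in\cO$:
\begin{itemize}
\item (Relaxed problem) Problem \eqref{eq:Relaxed} has exactly one solution. It has the form
\begin{equation}
\label{eq:TwoPhase}
\mu=\int_X\big(\alpha_0(a)\,\delta_{\Phi_0(\cdot,a)}+\alpha_1(a)\,\delta_{\Phi_1(\cdot,a)}\big)\,da ,
\end{equation}
where $\Phi_0,\Phi_1$ are $C^2$ isotopies from $\Id$ to $h$, and $\alpha_0,\alpha_1\in C^1(X,[\frac14,\frac34])$. The two paths issued from $a$ are distinct for every $a\in X$.
\item (Classical problem) Problem \eqref{eq:Classical} has no solution.
\end{itemize}
\end{theorem}

The flow \eqref{eq:TwoPhase} has two sheets, hence still dimension $d$. The second result shows that a higher dimension can be forced as well, by analytic data in a convex domain.

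\begin{theorem}[Forced jump in dimension]
\label{th:Spheroid}
Let $X=\{x\in\mR^3;\ x_1^2+x_2^2+3x_3^2\leq1\}$. There is a linear map $h\in\SDiff$, isotopic to the identity, for which \eqref{eq:Relaxed} has exactly one solution $\mu$, and \eqref{eq:Classical} has none. The flow $\mu$ spreads each interior particle over a segment of paths, with the arcsine law. Its support is a linear image of the four dimensional ball, and its Hausdorff, box and quantization dimensions all equal $4$.
\end{theorem}

The quantization dimension is understood as in \cite[Definition 3.1]{MM16}. In both theorems, the statement on \eqref{eq:Classical} follows from the statement on \eqref{eq:Relaxed} and from the next proposition, since a solution of \eqref{eq:Classical} would yield a deterministic solution of \eqref{eq:Relaxed}. The proposition is a variant, with exact endpoints, of an approximation theorem of Ambrosio and Figalli \cite[Theorem 5.3]{AF09}.

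\begin{proposition}
\label{prop:NoGap}
If $h\in\mS$ is Lipschitz, then \eqref{eq:Classical} and \eqref{eq:Relaxed} have the same infimum.
\end{proposition}

The maps of Theorem \ref{th:Stable} move each particle about half way round the torus, so that two routes compete. (Exact half translations were used in \cite{GNV20}, for a compressible model.) The flow \eqref{eq:TwoPhase} solves the two phase Euler equations of \cite{Bre97}, whose geometry is studied in \cite{IK22}. The main difficulty is that the weights $\alpha_j$ are not given. They must create a pressure for which the two routes cost exactly the same, for every particle. For the half translation itself this problem is degenerate: any weight which is constant along the motion will do, including an indicator function. We add a small shear, which makes the relative velocity of the two phases turn. This yields compactness of the weights, and then existence for all nearby data. One degenerate parameter remains, the total mass of each phase, and we pin it down by a second, oscillating, perturbation.

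Theorem \ref{th:Spheroid} starts from Brenier's observation \cite[\S3]{Bre13} that rigid body motions are Euler flows in an ellipsoid, which need not be minimizing as fluid motions. At the time when minimality is lost, we let such a motion bifurcate into a fourth dimension.

\paragraph{Outline.}
A single phase with prescribed density is studied in \S\ref{sec:Single}, and two such phases are coupled in \S\ref{sec:Two} to obtain Theorem \ref{th:Stable}. Theorem \ref{th:Spheroid} is proved in \S\ref{sec:Spheroid}, and Proposition \ref{prop:NoGap} in \S\ref{sec:NoGap}.

\begin{remark}[Scope]
The two routes in Theorem \ref{th:Stable} are not homotopic, so that the theorem concerns paths in $\mS$, and does not rule out a shortest smooth isotopy with endpoint exactly $h$. We do not know whether splitting is stable in a simply connected domain. We also leave open whether a non-integer dimension can be forced, as the Beltrami experiments of \cite{MM16} suggest.
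\end{remark}

\section{Single phase analysis}
\label{sec:Single}

We construct in \S\ref{subsec:Prescribed} a periodic fluid motion with a prescribed density, and estimate its high derivatives in \S\ref{subsec:High}. Here and in \S\ref{sec:Two} the domain is $\mT^d$, and
\begin{equation*}
q:=d+5,\qquad k:=q+5,\qquad K:=k+10=d+20 .
\end{equation*}
We write $L^2H^n$ for $L^2([0,1],H^n(\mT^d))$, and likewise $H^1H^n$, $H^1_0H^n$, $C^0C^n$. A function is called \emph{periodic} if its values at $t=0$ and $t=1$ agree. Densities are identified with measures, and $\mP$ is the orthogonal projection onto divergence free fields, constants included. Until \S\ref{subsec:Unique}, the constants in $\lesssim$ and $O(\cdot)$ only depend on $d$.

We use the classical tame estimates, valid for $Z=\Id+\xi$ with $\xi$ small in $H^q$, and $|\gamma|=n$:
\begin{equation}
\label{eq:Tame}
\begin{aligned}
\|ug\|_{H^n}&\lesssim\|u\|_\infty\|g\|_{H^n}+\|g\|_\infty\|u\|_{H^n},\\
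\|[\partial^\gamma,u]g\|_{L^2}&\lesssim\|\nabla u\|_\infty\|g\|_{H^{n-1}}+\|g\|_\infty\|\nabla u\|_{H^{n-1}},\\
\|u\circ Z^{\pm1}\|_{H^n}&\lesssim\|u\|_{H^n}+\|\nabla u\|_\infty\|\xi\|_{H^n}.
\end{aligned}
\end{equation}
They follow from the Gagliardo--Nirenberg inequalities, see \cite[Chapter 13]{Tay11}. We also recall that $(u,Z)\mapsto u\circ Z$ is of class $C^r$ from $H^{n+r}\times H^n$ to $H^n$, when $n>d/2+1$ \cite{IKT13}.

\subsection{Motion with a prescribed density}
\label{subsec:Prescribed}

The data are a periodic density $\rho\in H^1H^{q+2}$, of unit mass at all times, and a Lagrangian
\begin{equation*}
\ell(t,z,v)=\tfrac12|v|^2+r(t,z,v),
\end{equation*}
where $r$ is a polynomial of degree at most $2$ in $v$, with coefficients in $C^0C^{K-1}$. We assume that these coefficients and $\rho-1$ are $O(\delta)$ in the stated norms, with $\delta>0$ small. We look for $Z=\Id+\xi$, with $\xi\in H^1_0H^q$, such that
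\begin{equation}
\label{eq:Single}
\rho(t,Z)\det DZ=\rho(0,\cdot),\qquad
\mP\big[DZ^T\ell_v(t,Z,\dot Z)\big]\ \text{ is independent of } t.
\end{equation}
These equations express the conservation of mass and Kelvin's circulation law.

\begin{lemma}
\label{lem:IFT}
If $\delta$ is small, then \eqref{eq:Single} has exactly one solution $\xi$ in a fixed ball of $H^1_0H^q$. It is $O(\delta)$, and is a $C^1$ function of the data, with bounded differential. If $\rho\in H^1H^{k+2}$, then $\xi\in H^1H^k$.
\end{lemma}

\begin{proof}
We regard the first equation as valued in the functions of $H^1_0H^{q-1}$ with zero spatial mean, and the second as valued in $L^2(\mP H^q)$ modulo time independent fields. No derivative is lost in the latter. Indeed the curl of $D\xi^TY$ is the two-form $\sum_idY_i\wedge d\xi_i$, so that for $n\geq q$
\begin{equation}
\label{eq:NoLoss}
\|\mP[D\xi^TY]\|_{H^n}\lesssim\|\xi\|_{C^1}\|Y\|_{H^n}+\|Y\|_{C^1}\|\xi\|_{H^n}.
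\end{equation}
The equations are thus $C^1$ with respect to $\xi$ and the data. At $(\xi,\rho,r)=(0,1,0)$ their differential in $\xi$ is $\xi\mapsto(\diver\xi,\mP\dot\xi)$, which is an isomorphism. The implicit function theorem gives the first claims.

For the last one we argue as in \cite{EM70}. Translate the data by $\tau\in\mR^d$. The equations are $C^5$ in $(\tau,\xi)$, their differential in $\xi$ is invertible, and their solution is $\xi(t,\cdot+\tau)$ by uniqueness. This translate is therefore a $C^5$ function of $\tau$ with values in $H^1H^q$, and $\xi\in H^1H^{q+5}$.
\end{proof}

Introduce the velocity, the momentum, the material derivative and the energy:
\begin{equation*}
v:=\dot Z\circ Z^{-1},\quad P:=\ell_v(t,z,v),\quad \cD:=\partial_t+v\cdot\nabla,\quad
E(\rho):=\iint\rho(0,a)\,\ell(t,Z,\dot Z)\,da\,dt .
\end{equation*}
The first equation of \eqref{eq:Single} gives $\partial_t\rho+\diver(\rho v)=0$.

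\begin{lemma}
\label{lem:Variation}
There is a distribution $\Pi$ on $(\mR/\mZ)\times\mT^d$, acting on periodic functions of $H^1H^q$, with
\begin{equation}
\label{eq:Momentum}
\cD P-\ell_z=-\nabla\Pi,\qquad E'(\rho)\sigma=\<\Pi,\sigma\>.
\end{equation}
Furthermore $E$ is lower semi-continuous for the weak convergence in $H^1H^{q+2}$.
\end{lemma}

\begin{proof}
By \eqref{eq:Single} we can write
\begin{equation}
\label{eq:Weber}
DZ^T(P\circ Z)=\Theta+\nabla\varphi,
\end{equation}
where $\Theta$ is divergence free and independent of time, and $\varphi\in L^2H^q$. Let $\hat\ell:=\ell(t,Z,\dot Z)$, so that $\nabla\hat\ell=DZ^T\ell_z+D\dot Z^T(P\circ Z)$. Define $\Pi$ by
$\<\Pi,Z\#u\>:=\iint(\hat\ell u+\varphi\,\partial_tu)$, for periodic $u\in H^1L^2$. If $Y\in H^1H^2$ is a periodic vector field and $\zeta:=DZ^{-1}Y$, then $Z\#\diver\zeta=\diver(Z\#Y)$, and
\begin{equation}
\label{eq:Weak}
-\<\Pi,\diver(Z\#Y)\>=\iint\nabla\hat\ell\cdot\zeta+\nabla\varphi\cdot\partial_t\zeta=\iint\ell_z\cdot Y+(P\circ Z)\cdot\dot Y .
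\end{equation}
This is the weak form of the first identity in \eqref{eq:Momentum}. Now let $Y$ be the variation of $Z$ caused by a variation $\sigma$ of $\rho$. Differentiating $\rho=Z\#\rho(0)$ gives $\sigma=Z\#\sigma(0)-\diver(Z\#(\rho(0)Y))$. Applying \eqref{eq:Weak} to $\rho(0)Y$ we obtain
\begin{equation*}
\<\Pi,\sigma\>=\iint\sigma(0)\hat\ell+\rho(0)\big(\ell_z\cdot Y+(P\circ Z)\cdot\dot Y\big)=E'(\rho)\sigma .
\end{equation*}

Finally let $\rho_n\rightharpoonup\rho$. Along a subsequence, $\xi_n$ converges weakly in $H^1H^q$ and strongly in $C^0H^{q-1}$. Equations \eqref{eq:Single} are affine in $\dot Z$, hence pass to the limit, which is thus the solution attached to $\rho$. We conclude by the convexity of $\ell$ in $v$.
\end{proof}

\subsection{High order estimate}
\label{subsec:High}

We test the pressure using the non-negative Fourier multiplier $B:=(-1)^k\sum_{|\gamma|=k-1}\partial^{2\gamma}\Delta$.

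\begin{lemma}
\label{lem:High}
Assume in addition that $\rho=J+\sigma$, where $J-1=O(\delta)$ in $H^1H^{k+2}$, and where $\sigma$ is periodic and is a trigonometric polynomial in $z$. Let $\Gamma:=1+\|v\|_{L^2H^k}+\|\sigma\|_{L^\infty H^{k-1}}$. Then for $|\gamma|=k-1$, and some $C=C(d)$,
\begin{equation*}
\|\cD\partial^\gamma\sigma\|_{L^2L^2}\leq C\Gamma,\qquad
\<\Pi,B\sigma\>\geq C^{-1}\|v\|_{L^2H^k}^2-C(1+\delta\Gamma^2).
\end{equation*}
\end{lemma}

\begin{proof}
The quantity $\Gamma$ is finite by Lemma \ref{lem:IFT}. Each use of \eqref{eq:Tame} below comes with a small low norm, since $v,P=O(\delta)$ in $L^2H^q$, and $\xi,\rho-1=O(\delta)$ in $L^\infty H^q$.

\emph{Vorticity.} From $\dot\xi=v\circ Z$ and Gronwall's lemma we get $\|\xi\|_{H^1H^k}\lesssim\Gamma$. Hence $P\circ Z$ is $O(\Gamma)$ in $L^2H^k$, whereas $P-v$ and $r_v(t,Z,\dot Z)$ are $O(\delta\Gamma)$. Apply $\mP$ to \eqref{eq:Weber} and integrate in time. The linear term $\dot\xi$ disappears, leaving
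\begin{equation*}
\Theta=\int_0^1\mP\big[r_v(t,Z,\dot Z)+D\xi^T(P\circ Z)\big]\,dt .
\end{equation*}
Thus $\|\Theta\|_{H^q}\lesssim\delta$ and $\|\Theta\|_{H^k}\lesssim\delta\Gamma$, by \eqref{eq:NoLoss}. The two-form $\curl P$ is the pullback of $\curl\Theta$ by $Z^{-1}$. Therefore $\curl P$ and $\curl v$ are $O(\delta\Gamma)$ in $L^2H^{k-1}$, and
\begin{equation}
\label{eq:DivCurl}
\|v\|_{L^2H^k}^2\lesssim1+\delta^2\Gamma^2+\sum_{|\gamma|=k-1}\|\partial^\gamma\diver v\|_{L^2L^2}^2 .
\end{equation}

\emph{Divergence.} Let $b:=\partial^\gamma\sigma$. Applying $\partial^\gamma$ to $\cD\rho=-\rho\diver v$ we find
\begin{equation}
\label{eq:HighMass}
\cD b+b\diver v=-\partial^\gamma\diver v+O(\delta\Gamma)\qquad\text{in } L^2L^2,
\end{equation}
which implies the first claim. By \eqref{eq:Momentum} one has $-\Delta\Pi=\cD\diver P+\tr(Dv\,DP)-\diver[r_z(t,z,v)]$, so that
\begin{equation*}
-\partial^\gamma\Delta\Pi=\cD\,\partial^\gamma\diver P+F_\gamma,\qquad\|F_\gamma\|_{L^1L^2}\lesssim\delta\Gamma .
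\end{equation*}
Pair this identity with $b$ and integrate by parts. There is no boundary term since $b$ is periodic. Using \eqref{eq:HighMass},
\begin{equation*}
\<-\partial^\gamma\Delta\Pi,b\>=-\iint(\partial^\gamma\diver P)(\cD b+b\diver v)+O(\delta\Gamma^2)
=\|\partial^\gamma\diver v\|_{L^2L^2}^2+O(\delta\Gamma^2).
\end{equation*}
The left hand sides add up to $\<\Pi,B\sigma\>$, and we conclude by \eqref{eq:DivCurl}.
\end{proof}

\section{Two phase analysis}
\label{sec:Two}

We prove Theorem \ref{th:Stable} by minimizing the total action of two phases with respect to their proportions. The number $\delta$ is now fixed, small enough in terms of $d$.

\subsection{The reduced energy}

Let $\be:=(1,0,\dots,0)$. We write the boundary data, and the two competing straight routes, as
\begin{equation*}
h=\Id-\tfrac12\be+w,\qquad L_j(t,a):=a+t\big(w(a)+(j-\tfrac12)\be\big),\qquad j\in\{0,1\},
\end{equation*}
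with $w:\mT^d\to\mR^d$. In the universal cover, $L_j(\cdot,a)$ joins $a$ to $h(a)+j\be$. Objects attached to the \emph{reference data}
\begin{equation*}
\bar w(a):=(0,f(a_1)),\qquad f(x):=\delta\,\big(\sin(2\pi ix)\big)_{1\leq i\leq d-1},
\end{equation*}
carry a bar. The maps $\bar L_j(t,\cdot)$ are shears, hence preserve volume. From now on $h\in\SDiff$ is close to $\bar h$, and $h\to\bar h$ refers to the $C^K$ topology.

To any isotopy $R_t$ we attach the vector fields $W_t:=\dot R_t\circ R_t^{-1}$ and $U_t:=(DR_t)^{-1}\dot R_t$. The role of the shear is the following.

\begin{lemma}
\label{lem:Twist}
Let $\bar R_t:=\bar L_0(t)^{-1}\circ\bar L_1(t)$. The fields $\bar W_t,\bar U_t$ are divergence free. For all $a\in\mT^d$ and $\zeta\in\mR^d\setminus\{0\}$, the functions $t\mapsto\bar W_t(a)\cdot\zeta$ and $t\mapsto\bar U_t(a)\cdot\zeta$ have finitely many zeros in $[0,1]$.
\end{lemma}

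\begin{proof}
The map $\bar R_t(a)=a+t\,(1,f(a_1)-f(a_1+t))$ preserves volume, and
\begin{equation*}
\bar W_t=\big(1,\ f(a_1-t)-f(a_1)-tf'(a_1)\big),\qquad
\bar U_t=\big(1,\ f(a_1)-f(a_1+t)-tf'(a_1)\big).
\end{equation*}
Both functions are analytic in $t$. Write $\zeta=(\zeta_1,\zeta')$. If $\zeta'=0$ they equal $\zeta_1\neq0$. Otherwise their second derivatives $\pm\zeta'\cdot f''(a_1\mp t)$ do not vanish identically.
\end{proof}

Our unknowns are the mass $m\in I:=[\frac13,\frac23]$ of phase $1$, and a density fluctuation $c$ in the ball
\begin{equation*}
\cB:=\{c\in H^1H^{k-2};\ c\text{ is periodic, has zero spatial mean, and }\|c\|_{H^1H^{k-2}}\leq\delta\}.
\end{equation*}
Let $m_1:=m$ and $m_0:=1-m$. The Jacobian $J:=\det DL_0$ is periodic, because $h$ preserves volume. Phase $j$ is described in the moving frame $\Lambda_j(t,z):=L_0(t,z+tj\be)$, by the data
\begin{align*}
\rho_j(t,z)&:=J(t,z+tj\be)+\sigma_j(t,z),\qquad\text{where }\ \sigma_j(t,z):=\frac{2j-1}{m_j}\,c(t,z+tj\be),\\
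\ell_j(t,z,v)&:=\tfrac12|\partial_t\Lambda_j+D\Lambda_j\,v|^2-(j-\tfrac12)\,\be\cdot v-\tfrac18 .
\end{align*}
These satisfy the assumptions of \S\ref{subsec:Prescribed}, since $k-3=q+2$, and since $\ell_j=\frac12|v|^2$ when $w=0$. Denote by $Z_j,v_j,\Pi_j,E_j$ the resulting objects, and set
\begin{equation*}
\Phi_j(t,a):=\Lambda_j(t,Z_j(t,a)),\qquad\alpha_j:=m_j\rho_j(0),\qquad\eta_j:=\Phi_j-L_j\in H^1_0H^q .
\end{equation*}
One has $\alpha_0+\alpha_1=1$ and $\sum_j\Phi_j(t)\#\alpha_j=L_0(t)\#J(t)=1$. Hence \eqref{eq:TwoPhase} defines an admissible flow for \eqref{eq:Relaxed}. The term $\be\cdot v$ integrates to zero along the loops $Z_j(\cdot,a)$, so that the action of this flow is $\cE(m,c):=\frac18+\sum_jm_jE_j(\rho_j)$. By Lemma \ref{lem:IFT} it is Lipschitz in $(m,w)$, uniformly in $c$. Expanding around the straight routes gives
\begin{equation}
\label{eq:Energy}
\cE(m,c)=\cS(m)+\int(\alpha_1-m)\,w\cdot\be+\frac12\sum_j\iint\alpha_j|\dot\eta_j|^2,
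\end{equation}
where $\cS(m):=\int\big(\frac18+\frac12|w|^2+(m-\frac12)\,w\cdot\be\big)$. In the sequel $R_t:=\Phi_0(t)^{-1}\circ\Phi_1(t)$.

\subsection{Existence of an interior minimizer}

\begin{proposition}
\label{prop:Interior}
If $h$ is close to $\bar h$ and $m\in I$, then $\cE(m,\cdot)$ attains its minimum $\cF(m)$ over $\cB$ at an interior point $c$. As $h\to\bar h$ one has $c\to0$, and $\Phi_j\to\bar L_j$ in $H^1C^3$, uniformly in $m$.
\end{proposition}

\begin{proof}
Let $\cB_N$ collect the elements of $\cB$ with spatial frequencies at most $N$. Take arbitrary sequences $h_n\to\bar h$, $m^n\in I$, $N_n\geq1$, and a minimizer $c_n$ of $\cE(m^n,\cdot)$ over $\cB_{N_n}$, which exists by Lemma \ref{lem:Variation}. We show that $c_n\to0$ in $H^1H^{k-2}$. We extract subsequences freely, and omit the index $n$ on the derived objects.

\emph{Step 1: low norms.} For the reference data and $c=0$, the flows $\bar L_j$ are incompressible and solve the Euler--Lagrange equations without pressure. Read in the frames $\Lambda_j$ they solve \eqref{eq:Single}, so that $\Phi_j=\bar L_j$ by uniqueness. By continuity in $w$ we obtain $\cE(m^n,c_n)\leq\cE(m^n,0)=\cS(m^n)+o(1)$. Since $\bar w\cdot\be=0$, identity \eqref{eq:Energy} shows that $\eta_j\to0$ in $H^1L^2$, hence by interpolation in $H^1H^{q-1}\subset H^1C^3$. By incompressibility, any limit $\alpha$ of the weights $\alpha_1$ satisfies $\alpha\circ\bar R_t=\alpha$. Thus $\bar W_t\cdot\nabla\alpha=0$ for all $t$, and $\alpha$ is constant by Lemma \ref{lem:Twist}. It follows that $c_n(0)\to0$, and then that $c_n\to0$ in $C^0L^2$.

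\emph{Step 2: high norms.} The semigroup $e^{-\tau B}$, $\tau\geq0$, preserves $\cB_{N_n}$. Minimality and \eqref{eq:Momentum} therefore give $\sum_jm_j\<\Pi_j,B\sigma_j\>\leq0$. By Lemma \ref{lem:High}, and since $\delta$ is small,
\begin{equation}
\label{eq:APriori}
\|v_0\|_{L^2H^k}+\|v_1\|_{L^2H^k}\lesssim1+M_n,\qquad\text{where } M_n:=\|c_n\|_{L^\infty H^{k-1}}.
\end{equation}

\emph{Step 3: compactness.} We claim that $M_n\to0$. Assume on the contrary that $M_n$ is bounded below. Fix $|\gamma|=k-1$, and let $u_n:=M_n^{-1}(\partial^\gamma c_n)\circ Z_0$. This sequence is bounded in $L^\infty L^2$, and tends to $0$ in $C^0H^{-1}$ by Step 1. It suffices to prove that $u_n\to0$ in $C^0L^2$ for each $\gamma$, which contradicts the definition of $M_n$.

One has $u_n\circ R_t=m_1M_n^{-1}(\partial^\gamma\sigma_1)\circ Z_1$. By Lemma \ref{lem:High} and \eqref{eq:APriori}, the time derivatives of $u_n$ and of $u_n\circ R_t$ are bounded in $L^2L^2$. Hence
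\begin{equation}
\label{eq:TwoFields}
\|u_n(t)-u_n(t')\|_{L^2}^2\leq C_0|t-t'|,\qquad\|W\cdot\nabla u_n\|_{L^2L^2}\leq C_0,
\end{equation}
with $C_0$ independent of $n$. Now $W\to\bar W$ in $L^2C^2$. Thus $W\cdot\nabla u_n$ tends to $0$ in $L^2H^{-2}$, hence in $L^2H^{-1}$ by interpolation, and so does $\bar W\cdot\nabla u_n$. After extraction, $\bar W_t\cdot\nabla u_n(t)\to0$ in $H^{-1}$ for almost every $t$.

We conclude by an argument of velocity averaging type. Fix $t_0\in[0,1]$, and let $\nu$ be a microlocal defect measure \cite{Ger91,Tar90} of the weakly null sequence $u_n(t_0)$. This is a finite measure on $\mT^d\times S^{d-1}$ such that, along a subsequence, $\|\Op(\phi)u_n(t_0)\|^2_{L^2}\to\int|\phi|^2d\nu$ for each smooth symbol $\phi(a,\zeta)$ of order zero. Let $t$ be one of the above times, and let $0\leq\phi\leq1$ be supported in $\{\bar W_t(a)\cdot\zeta\neq0\}$. Up to a compact operator, $\Op(\phi)$ is the product of an operator of order $-1$ with $\bar W_t\cdot\nabla$. Hence $\Op(\phi)u_n(t)\to0$ in $L^2$, and
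\begin{equation*}
\int\phi^2\,d\nu=\lim_n\|\Op(\phi)(u_n(t_0)-u_n(t))\|^2_{L^2}\leq C_0|t-t_0| .
\end{equation*}
Thus $\nu\{\bar W_t\cdot\zeta\neq0\}\leq C_0|t-t_0|$ for almost every $t$. On the other hand $\nu\{\bar W_t\cdot\zeta=0\}=0$ for almost every $t$, by Lemma \ref{lem:Twist} and Fubini's theorem. Letting $t\to t_0$ we find $\nu=0$. Hence $u_n(t_0)\to0$ in $L^2$, uniformly in $t_0$ by \eqref{eq:TwoFields}, and the claim is proved.

\emph{Step 4: conclusion.} The velocity $v_0$ is bounded in $L^2H^k$ by \eqref{eq:APriori}, and tends to $0$ in $L^2L^2$ by Step 1. Since $\bar J=1$, the derivative $\partial_tc_n=m_0(\partial_tJ+\diver(\rho_0v_0))$ tends to $0$ in $L^2H^{k-2}$. We have shown that the minimizers over $\cB_N$ tend to $0$ in $H^1H^{k-2}$ as $h\to\bar h$, uniformly in $m$ and $N$.

Now fix $h$ and $m$, and let $c$ be a weak limit of these minimizers as $N\to\infty$. It obeys the same bound. It minimizes $\cE(m,\cdot)$ over $\cB$, because this functional is continuous and weakly lower semi-continuous, and $\bigcup_N\cB_N$ is dense in $\cB$. Step 1 applies to $c$ and gives the convergence of $\Phi_j$.
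\end{proof}

\subsection{Pressure and optimality}

In the rest of this section, $\Phi_j$ and $\alpha_j$ are attached to the minimizer of Proposition \ref{prop:Interior}. Let $\Omega_1$ be the set of paths whose lift joins a point $a$ to $h(a)+\be$.

\begin{proposition}
\label{prop:Pressure}
The isotopies $\Phi_j$ are bounded in $C^2C^2$. There is a pressure $p=O(\delta)$ in $C^0C^2$, with zero spatial mean, such that for all $a\in\mT^d$
\begin{equation}
\label{eq:Tie}
\ddot\Phi_j=-\nabla p(t,\Phi_j),\qquad
\cA_p(\Phi_1(\cdot,a))-\cA_p(\Phi_0(\cdot,a))=\lambda,\qquad\text{where }\lambda:=\partial_m\cE(m,c).
\end{equation}
One has $\lambda\to0$ as $h\to\bar h$. Every flow $\mu'$ admissible for \eqref{eq:Relaxed} satisfies
\begin{equation}
\label{eq:Calibration}
\int\cA\,d\mu'\geq\cF(m)+\lambda\,\big(\mu'(\Omega_1)-m\big),
\end{equation}
with equality if and only if $\mu'$ is carried by the paths $\Phi_j(\cdot,a)$.
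\end{proposition}

\begin{proof}
\emph{Pressure.} Since $\partial_c\cE=0$, one has $\nabla\Pi_1(t,z-t\be)=\nabla\Pi_0(t,z)$. For $0<t<1$ let $p:=\Pi_0\circ L_0^{-1}$, minus its spatial mean. Let $V_j:=\dot\Phi_j\circ\Phi_j^{-1}$ and $\varrho_j:=\Phi_j\#\alpha_j$. Changing frame in \eqref{eq:Weak} we obtain $\partial_t(\varrho_jV_j)+\diver(\varrho_jV_j\otimes V_j)=-\varrho_j\nabla p$. Since $\varrho_0+\varrho_1=1$, and thus $\diver\sum_j\varrho_jV_j=0$, it follows that
\begin{equation}
\label{eq:Poisson}
-\Delta p=\diver\diver\sum_j\varrho_jV_j\otimes V_j .
\end{equation}
Here $\varrho_j-m_j=O(\delta)$ in $C^0H^q$, and $V_j-(j-\frac12)\be=O(\delta)$ in $L^2H^q$. Hence $p=O(\delta)$ in $L^1H^q$, and $\ddot\Phi_j=-\nabla p(t,\Phi_j)$ is $O(\delta)$ in $L^1H^{q-1}$. Thus $V_j-(j-\frac12)\be=O(\delta)$ in $C^0H^{q-1}$. Returning to \eqref{eq:Poisson} we get $p=O(\delta)$ in $C^0H^{q-1}\subset C^0C^3$, and the bound on $\Phi_j$.

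\emph{Equal costs.} Keep $p$ fixed and vary $(m,c)$. The corresponding flows are incompressible, so that $\cE=\sum_j\int\alpha_j\,\cA_p(\Phi_j)\,da$. Each path $\Phi_j(\cdot,a)$ is critical for $\cA_p$ with fixed endpoints. The derivative of $\cE$ in a direction $(m',c')$ is therefore
$\int\big(\cA_p(\Phi_1)-\cA_p(\Phi_0)\big)(m'+c'(0))\,da$.
It vanishes when $m'=0$, which proves \eqref{eq:Tie}. Integrating in $a$ gives
\begin{equation*}
\lambda=\int\big(\cA(\Phi_1)-\cA(\Phi_0)\big)\,da-\iint p\,(\Phi_1\#1-\Phi_0\#1),
\end{equation*}
and both terms tend to $0$ as $\Phi_j\to\bar L_j$.

\emph{Optimality.} The functional $\cA_p$ is strictly convex on the paths of $\mR^d$ with given endpoints, by Poincar\'e's inequality and since $D^2p=O(\delta)$. Thus $\Phi_j(\cdot,a)$ is its only minimizer from $a$ to $h(a)+j\be$, and the minimum is $\frac18+O(\delta)$. Any other $n\in\mZ^d$ satisfies $|n-\frac12\be|^2\geq\frac54$, so that $\cA_p\geq\frac58-O(\delta)$ on the paths from $a$ to $h(a)+n$. Hence every path $\omega$ from $a$ to $h(a)$ in $\mT^d$ obeys
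$\cA_p(\omega)\geq\cA_p(\Phi_0(\cdot,a))+\lambda\mathbf 1_{\Omega_1}(\omega)$,
with equality exactly on the two paths $\Phi_j(\cdot,a)$. Integration against $\mu'$ yields \eqref{eq:Calibration}.
\end{proof}

\subsection{Uniqueness and stability}
\label{subsec:Unique}

By \eqref{eq:Calibration}, our flow solves \eqref{eq:Relaxed} when $\lambda=0$. To obtain this on an open set of data, we need $\cF$ to have a strict interior minimum, whereas $\cF$ is constant for $h=\bar h$. We therefore perturb $\bar h$ using $\psi(a):=\cos(2\pi Na_2)$, with $N\geq2$. Let $\cU$ be a small neighborhood of $\bar h$, and
\begin{equation*}
Q:=\|\dot\eta_0\|_{L^2L^2}+\|\dot\eta_1\|_{L^2L^2}.
\end{equation*}
The constants may now depend on $\delta$. They do not depend on $h\in\cU$, $m$, $N$, or the parameter $\ve$ below.

\begin{lemma}
\label{lem:Poincare}
Every $\beta\in L^2(\mT^d)$ with zero mean satisfies $\|\beta\|_{L^2}\lesssim\|\partial_t(R_t^{\pm1}\#\beta)\|_{L^2H^{-1}}$, for either sign.
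\end{lemma}

\begin{proof}
One has $\partial_t(R_t\#\beta)=-R_t\#\diver(\beta U_t)$, and push-forward by $R_t^{\pm1}$ is bounded on $H^{-1}$. By Lemma \ref{lem:Twist} the smooth matrix field $A:=\int_0^1\bar U_t\otimes\bar U_t\,dt$ is invertible, and $\nabla\beta=A^{-1}\int_0^1\bar U_t\diver(\beta\bar U_t)\,dt$. Hence
\begin{equation*}
\|\beta\|_{L^2}\lesssim\|\nabla\beta\|_{H^{-1}}\lesssim\|\diver(\beta U)\|_{L^2H^{-1}}+\|U-\bar U\|_{L^2C^0}\|\beta\|_{L^2}.
\end{equation*}
The last term is absorbed if $\cU$ is small. For $R_t^{-1}$, replace $U$ with $-W$.
\end{proof}

\begin{lemma}
\label{lem:Trace}
One has $|\int\psi\,w\cdot\be|\lesssim Q^2+N^{-\frac12}Q$.
\end{lemma}

\begin{proof}
The second identity in \eqref{eq:Tie} reads
$\lambda=w\cdot\be+\frac12\int_0^1(|\dot\eta_1|^2-|\dot\eta_0|^2)-\int_0^1(p(t,\Phi_1)-p(t,\Phi_0))$.
Multiply it by $\psi$, which has zero mean, and integrate. It remains to bound $\iint p\,(\Phi_1\#\psi-\Phi_0\#\psi)$ by $N^{-\frac12}Q$.

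Let $u(t,a)$ have zero spatial mean and vanish at $t=0$ and $t=1$, and let $\zeta:=\nabla\Delta^{-1}u$. Since $\nabla p(t,\Phi_j)=-\ddot\eta_j$,
\begin{equation}
\label{eq:Dual}
\Big|\iint p\,\Phi_j\#u\Big|=\Big|\iint\ddot\eta_j\cdot D\Phi_j\,\zeta\Big|=\Big|\iint\dot\eta_j\cdot\partial_t(D\Phi_j\,\zeta)\Big|\lesssim Q\,\|\partial_tu\|_{L^2H^{-1}} .
\end{equation}
With the cutoff $\chi(t):=\max\{0,1-N\min(t,1-t)\}$, decompose
\begin{equation*}
\Phi_1\#\psi-\Phi_0\#\psi=\Phi_1\#\big((1-\chi)\psi\big)+\Phi_0\#\big(\chi\,R_t\#\psi-\psi\big).
\end{equation*}
Estimate \eqref{eq:Dual} applies to both terms, because $R_0=R_1=\Id$ on $\mT^d$. The functions $\psi$ and $R_t\#\psi$ are $O(N^{-1})$ in $H^{-1}$, and $\partial_t(R_t\#\psi)$ is $O(1)$. In both cases we get $\|\partial_tu\|_{L^2H^{-1}}\lesssim N^{-1}\|\chi'\|_{L^2}+\|\chi\|_{L^2}\lesssim N^{-\frac12}$.
\end{proof}

For $\ve>0$, let $\cV$ be the open set of all $h\in\cU$ such that
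\begin{equation}
\label{eq:V}
\Big\|w-\bar w-\int(w-\bar w)\Big\|_{L^2}<\ve,\qquad
\int\psi\,w\cdot\be>\frac\ve4,\qquad
\max_{I}\,(\cF-\cS)<\ve^2 .
\end{equation}

\begin{proposition}
\label{prop:Unique}
Let $N$ be large and $\ve$ small. If $h\in\cV$, and if $\cF$ attains its minimum at an interior point $m$ of $I$, then the corresponding flow \eqref{eq:TwoPhase} is the only solution of \eqref{eq:Relaxed}.
\end{proposition}

\begin{proof}
The pair $(m,c)$ is an interior minimizer of $\cE$, hence $\lambda=0$. By \eqref{eq:Calibration} our flow is optimal, and any other solution has the form \eqref{eq:TwoPhase} with the same paths and other weights $\alpha_j'$. The difference $\beta:=\alpha_1'-\alpha_1$ satisfies $\Phi_0\#\beta=\Phi_1\#\beta$ at all times. Assume that $\beta\neq0$. Its mean is non-zero by Lemma \ref{lem:Poincare}, and we rescale $\beta$ to have mean $1$.

The functions $\beta_j:=\alpha_j-m_j\beta$ have zero mean, and $\alpha_1-m=m_0\beta_1-m_1\beta_0$. Incompressibility can be written $\Phi_0\#(1-\beta_1)+\Phi_1\#\beta_1=1$, and similarly with the indices exchanged. Pushing forward by $\Phi_0^{-1}$, respectively $\Phi_1^{-1}$, we obtain
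\begin{equation}
\label{eq:Kernel}
R_t\#\beta_1-\beta_1=\det D\Phi_0-1,\qquad R_t^{-1}\#\beta_0-\beta_0=\det D\Phi_1-1 .
\end{equation}
Let $y_j:=\Phi_j-\bar L_j-t\int(w-\bar w)$, so that $\|y_j\|_{H^1L^2}\lesssim Q+\ve$ by \eqref{eq:V}. By Piola's identity,
\begin{equation*}
\det D\Phi_j-1=\diver(A_jy_j),\qquad\text{where } A_j:=\int_0^1\adj(D\bar L_j+\theta Dy_j)\,d\theta .
\end{equation*}
The matrices $A_j$ and $\partial_tA_j$ are bounded. Lemma \ref{lem:Poincare} and \eqref{eq:Kernel} thus give $\|\alpha_1-m\|_{L^2}\lesssim Q+\ve$.

Inserting this bound and \eqref{eq:V} in \eqref{eq:Energy} yields $Q^2\lesssim\ve^2+\ve(Q+\ve)$, hence $Q\lesssim\ve$. Lemma \ref{lem:Trace} then gives $\ve\lesssim\ve^2+N^{-\frac12}\ve$, which is false for $N$ large and $\ve$ small.
\end{proof}

\paragraph{Proof of Theorem \ref{th:Stable}.}
Fix $N$ as in Proposition \ref{prop:Unique}. For small $\ve>0$ and small $\theta\in\mR$, the volume preserving map
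\begin{equation*}
h_{\ve,\theta}:=\bar h\circ(\Id+\ve\psi\be)+\theta\be,\qquad\text{for which } w=\big(\ve\psi+\theta,\ f(a_1+\ve\psi)\big),
\end{equation*}
belongs to $\cU$. It satisfies the first two conditions in \eqref{eq:V}, since $\int\psi^2=\frac12$ and $f'$ is small. It is the endpoint of the two volume preserving isotopies
\begin{equation*}
\bar L_j(t,a+t\ve\psi\be)+t\theta\be=L_j(t,a)+t\,\big(0,\ f(a_1+t\ve\psi)-f(a_1+\ve\psi)\big).
\end{equation*}
Their mixture with the constant weights $m_j$ has action at most $\cS(m)+2\|f'\|_\infty^2\ve^2$, and at least $\cF(m)$ by \eqref{eq:Calibration}. Hence $h_{\ve,\theta}\in\cV$.

Apply Proposition \ref{prop:Pressure} to $h_{\ve,0}$ and $m=\frac12$. Choose $\theta:=-\lambda$, which tends to $0$ with $\ve$, and let $h_*:=h_{\ve,\theta}$. The isotopies $\Phi_j+t\theta\be$ end at $h_*$. With the pressure $p(t,x-t\theta\be)$, they satisfy \eqref{eq:Tie} with $\lambda+\theta=0$ in place of $\lambda$. By the proof of \eqref{eq:Calibration} they define a solution of \eqref{eq:Relaxed} for $h_*$, which gives mass $\frac12$ to $\Omega_1$. Its action is at least $\cF(\frac12)$, where $\cF$ now refers to $h_*$. On the other hand each $\cF(m)$ is the action of an admissible flow. Thus $\cF$ is minimal at $\frac12$, and the uniqueness in Proposition \ref{prop:Unique} implies
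\begin{equation*}
\cF(\tfrac12)<\min\{\cF(\tfrac13),\cF(\tfrac23)\}.
\end{equation*}
Since $\cF$ is continuous in $(m,h)$, this inequality persists on a neighborhood $\cO\subset\cV$ of $h_*$, and Proposition \ref{prop:Unique} applies to every $h\in\cO$. The weights lie in $[\frac14,\frac34]$ because $c$ is small, and the two paths issued from a point are distinct because they are not homotopic. Finally $h_*$ is isotopic to the identity in $\SDiff$, hence so are the nearby maps by Moser's theorem \cite{Mos65}. \qed

\section{A four dimensional flow in a spheroid}
\label{sec:Spheroid}

We prove Theorem \ref{th:Spheroid}. Let $G:=\operatorname{diag}(1,1,\frac13)$. In the coordinates $y=G^{-\frac12}x$ the domain is the unit ball, and the kinetic energy is $\frac12\dot y\cdot G\dot y$. Consider the manifold of $3\times4$ matrices $O$ such that $OO^T=\Id$, with the metric $\tr(\dot O^TG\dot O)$. Its geodesics obey
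\begin{equation}
\label{eq:Stiefel}
G\ddot O+MO=0,
\end{equation}
where the symmetric matrix $M(t)$ is determined by $G^{-1}M+MG^{-1}=2\dot O\dot O^T$. Each path $t\mapsto O(t)\xi$, $\xi\in\mR^4$, thus follows Newton's law for the pressure $p=\frac12y\cdot M(t)y$. The second variation of the action on $[0,T]$ is
\begin{equation*}
\cQ_T(y):=\int_0^T(\dot y\cdot G\dot y-y\cdot My)\,dt,\qquad y\in H^1_0([0,T],\mR^3).
\end{equation*}
The geodesics $O=(U,0)$, with $U\in SO(3)$, are the rigid body motions of \cite{Bre13}.

\begin{lemma}
\label{lem:Simple}
There is a geodesic $(U,0)$ with $U(0)=\Id$, and a time $T_0$, such that $\cQ_{T_0}$ is non-negative and has a one dimensional kernel.
\end{lemma}

\begin{proof}
The antisymmetric matrix $U^TG\dot U-\dot U^TGU$ is conserved. We choose it to be the cross product with a unit vector $n$, which makes a small angle $\theta$ with the axis $\be_3$ of the spheroid. For $\theta=0$ the motion is a rotation with angular speed $\frac12$, and $M=\operatorname{diag}(\frac14,\frac14,0)$, so that the lowest eigenvalue of $\cQ_T$ changes sign at $T=2\pi$. For small $\theta>0$ it therefore vanishes at some time $T=T(\theta)$, which tends to $2\pi$ as $\theta\to0$. We show that the kernel is then one dimensional.

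Let $b:=U^T\be_3$ and $H:=U^TGU=\Id-\frac23bb^T$, so that $H^{-1}=\Id+2bb^T$. The vector $\varpi$ representing $U^T\dot U$ obeys $n=(\tr H-H)\varpi=\frac43\varpi+\frac23(b\cdot\varpi)b$. Hence $\dot b=-\varpi\times b=-\frac34n\times b$. A path $y=Ug$ solves $G\ddot y+My=0$ if and only if the Wronskian $U^TG\dot y-\dot U^TGy=H\dot g+n\times g$ is constant. Setting $u:=H\dot g$, we identify the kernel of $\cQ_T$ with the solutions of
\begin{equation*}
\dot u=-n\times H^{-1}u,\qquad\int_0^TH^{-1}u\,dt=0 .
\end{equation*}
Write $\mR^3=n^\perp\oplus\mR n\simeq\mathbb C\times\mR$, in such a way that $b=(e^{-3it/4}\sin\theta,\cos\theta)$. Let $u=(e^{-3it/4}z,u_3)$, with $z=z_1+iz_2$, and let $\kappa:=(1+8\sin^2\theta)^{\frac12}$. Then $u_3$ is constant, and the system becomes
\begin{gather}
\label{eq:Oscillator}
\dot z_1=\tfrac14z_2,\qquad\dot z_2=-\tfrac14\kappa^2z_1-u_3\sin2\theta,\qquad
(1+2\cos^2\theta)\,u_3=-\frac{\sin2\theta}T\int_0^Tz_1,\\
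\label{eq:Closing}
z(T)=e^{3iT/4}z(0).
\end{gather}
It is invariant under the involution $(z(t),u_3)\mapsto(\overline{z(T-t)},u_3)$. Let $\tau:=\frac\kappa4(t-\frac T2)$ and $\phi:=\kappa T/8$. For small $\theta$, the odd and the even solutions of \eqref{eq:Oscillator} each form a line, spanned respectively by
\begin{equation*}
z^-=\sin\tau+i\kappa\cos\tau,\qquad z^+=\cos\tau+x_0-i\kappa\sin\tau,
\end{equation*}
where the constant $x_0$ is determined by
\begin{equation}
\label{eq:x0}
\kappa^2(1+2\cos^2\theta)\,x_0=4\sin^2(2\theta)\Big(x_0+\frac{\sin\phi}\phi\Big).
\end{equation}
If the kernel has dimension at least two, then both $z^\pm$ satisfy \eqref{eq:Closing}. Since $z^\pm(0)=\pm\overline{z^\pm(T)}$, this means that $e^{-3iT/8}z^+(T)$ is real and $e^{-3iT/8}z^-(T)$ is imaginary. Thus $z^+(T)$ and $z^-(T)$ are orthogonal, which reads $x_0=8\sin^2\theta\cos\phi$. Suppose that this happens for a sequence $\theta\to0$. Then $\phi\to\pi/4$, and dividing \eqref{eq:x0} by $\theta^2$ gives in the limit $24\cos\phi=16\sin\phi/\phi$. This says that $\pi=8/3$, a contradiction.
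\end{proof}

\begin{lemma}
\label{lem:Bifurcation}
There is a geodesic on some interval $[0,T]$, with $O(0)=(\Id,0)$, $O(T)=(R,0)$ and $R\in SO(3)$, whose fourth column is not identically zero, and such that $\cQ_T$ is non-negative with kernel spanned by this column.
\end{lemma}

\begin{proof}
Let $y_0$ span the kernel in Lemma \ref{lem:Simple}, normalized so that $\zeta_0:=\dot y_0(0)\in S^2$. For $\ve\in\mR$ and $\zeta\in S^2$, consider the geodesic with $O(0)=(\Id,0)$ and $\dot O(0)=(\dot U(0),\ve\zeta)$. Its fourth column is $\ve Y_{\ve,\zeta}(t)\zeta$, where the matrix $Y_{\ve,\zeta}$ solves $G\ddot Y+MY=0$, $Y(0)=0$, $\dot Y(0)=\Id$. Note that $Y_0:=Y_{0,\zeta}$ does not depend on $\zeta$.

We solve $Y_{\ve,\zeta}(T)\zeta=0$ for $(\zeta,T)$ near $(\zeta_0,T_0)$. At $\ve=0$ the differential is $(\zeta',T')\mapsto Y_0(T_0)\zeta'+T'\dot y_0(T_0)$, where $\zeta'\perp\zeta_0$. The matrix $Y_0(T_0)$ is injective on $\zeta_0^\perp$. By conservation of the Wronskian, its range is $G$-orthogonal to the non-zero vector $\dot y_0(T_0)$. The differential is thus invertible, and we obtain a solution for small $\ve>0$.

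Then $O(T)=(R,0)$, where $R$ is orthogonal and close to $U(T_0)$. The fourth column lies in the kernel of $\cQ_T$, whose second eigenvalue is positive by continuity. Hence $0$ is the lowest eigenvalue, and it is simple.
\end{proof}

\paragraph{Proof of Theorem \ref{th:Spheroid}.}
Rescale time so that $T=1$, and let $h$ be the map $y\mapsto Ry$. A path from $a$ to $Ra$ can be written $O(t)(a,0)+y(t)$ with $y\in H^1_0$, and its action $\cA_p$ exceeds that of $O(t)(a,0)$ by $\frac12\cQ_1(y)$. The minimizing paths are therefore exactly the $\omega_\xi:t\mapsto O(t)\xi$, with $\xi\in\{a\}\times\mR$. The linear map $\xi\mapsto\omega_\xi$ is injective on $\mR^4$.

Let $\nu$ be the probability on the unit ball of $\mR^4$ with density proportional to $(1-|\xi|^2)^{-\frac12}$. Integrating out one coordinate gives the uniform measure on the unit ball of $\mR^3$. By rotation invariance $O(t)\#\nu$ is uniform for all $t$. The image $\mu$ of $\nu$ by $\xi\mapsto\omega_\xi$ is thus admissible, hence optimal.

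Any other solution of \eqref{eq:Relaxed} is carried by the same paths, so it is the image of a probability $\nu'$ on $\mR^4$ with $O(t)\#\nu'=O(t)\#\nu$ for all $t$. The support of $\nu'$ is bounded, since the paths stay in $X$. We conclude by a classical argument on projections of measures \cite{Ren52}. The Fourier transform of $\nu-\nu'$ is an entire function, which vanishes on the hyperplanes $O(t)^T\mR^3$. These move continuously, and are not constant because the fourth column of $O$ is non-zero, hence there are infinitely many of them. Each homogeneous term of the Taylor series is then divisible by infinitely many non-proportional linear forms, and must vanish. Thus $\nu'=\nu$.

The law of $\xi_4$ given $a$ is the arcsine law on $\{\xi_4^2\leq1-|a|^2\}$. The support of $\mu$ is linearly isomorphic to the ball of $\mR^4$, so that its Hausdorff and box dimensions equal $4$. The quantization dimension is at most the larger of $2$ and the box dimension \cite[Proposition 3.2]{MM16}. It is at least $4$ because the density of $\nu$ is bounded below on the ball. \qed

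\section{Equality of the classical and relaxed infima}
\label{sec:NoGap}

We prove Proposition \ref{prop:NoGap}. Each path of \eqref{eq:Classical} defines a generalized flow with the same action. For the converse, we first extract a random variable from the fine digits of the initial position, at a small cost.

Let $T_\theta(x):=\min\{\frac x\theta,\frac{1-x}{1-\theta}\}$ on $[0,1]$, for $\frac12\leq\theta<1$, and let $T_1:=\Id$. These maps preserve the Lebesgue measure, and $\|\partial_\theta T_\theta\|_{L^2}^2=\frac1{3\theta(1-\theta)}$. They form a path of finite length from the identity to the tent map $T_{1/2}$. Cut each chord of $X$ parallel to the first axis (each circle, if $X=\mT^d$) into $2^n$ equal intervals, and apply this path on each of them. We obtain a path in $\mS$, of length $O(2^{-n})$, from $\Id$ to a two-to-one map $T^{(n)}$.

Fix $n_0$, and let $g_n:=T^{(n)}\circ\dots\circ T^{(n_0)}$. The maps $g_n$ converge to some $g\in\mS$, which is joined to $\Id$ by a path of length $O(2^{-n_0})$. Let $b_n(x)\in\{0,1\}$ record the branch of $T^{(n)}$ used in computing $g_n(x)$. By induction, $b_{n_0},\dots,b_n$ are independent fair bits under $\Leb$, independent of $g_n$, and hence of $g$. They are the binary digits of a uniform variable $u:X\to[0,1]$, independent of $g$.

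Let now $\mu$ be admissible for \eqref{eq:Relaxed}. Choose a measurable map $(a,u)\mapsto\omega_{a,u}\in\Omega$, with $\omega_{a,u}(0)=a$, which sends $\Leb\otimes\,du$ to $\mu$. Then $s(t,x):=\omega_{g(x),u(x)}(t)$ is a path in $\mS$ from $g$ to $h\circ g$, with the same action as $\mu$. Precede it with the path from $\Id$ to $g$, and follow it with the image under $h$ of the reversed path. The result joins $\Id$ to $h$. Since $h$ is Lipschitz, its length is at most $(2\int\cA\,d\mu)^{\frac12}+O(2^{-n_0})$. We conclude by reparametrizing it at constant speed, and letting $n_0\to\infty$. \qed

\end{document}
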